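# Growth Rates for Stochastic Shortest Path on Succinct MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A succinct Markov decision process (MDP) is a while loop with one linear guard and a nondeterministic choice among affine rules with additive noise. We ask how fast its stochastic shortest path value can grow with the size $R$ of the initial valuation. We assume that the noise is bounded and that the expected termination time is bounded on bounded sets. The answer has three parts.

- (a) If the rules share their matrix, the value is $O(R)$ outside one explicit spectral configuration, in which it can be exponential.
- (b) With one rule, the expected termination time is either $O(R)$ or $\Theta(R^2)$, and the two cases can be told apart in polynomial time. There is no such gap just below linear growth: every exponent in $(1/2,1)$ occurs.
- (c) With two arbitrary rules, the value can exceed any given computable function, and telling linear from quadratic growth is undecidable.

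## 1 Introduction

*Succinct MDPs.* Chatterjee, Fu, Goharshady and Okati [2018] introduced succinct MDPs as a compact description of infinite-state planning problems. They bound the stochastic shortest path (SSP) value by linear potential functions, and their bounds are tight, or nearly so, on several classical examples.

*The growth question.* Those authors exclude nested loops because nesting can produce super-linear values. They also give a single loop of logarithmic value. This raises a question about the model itself. Does the absence of nesting keep the value linear, and if not, which growth rates can a single loop have?

*Our contributions.* We obtain the following results.

1. Suppose that all rules have the same matrix, as in every example of Chatterjee et al. Then boundedness on bounded sets already implies a linear bound, unless $1$ is the largest positive eigenvalue and the noise excites a sufficiently strong oscillation on the unit circle (Theorem 1).
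2. For one rule with an arbitrary matrix, the only super-linear order is $\Theta(R^2)$. We determine the exact order in all spectral cases but one (Theorem 2) and compute it in polynomial time (Theorem 3). In the remaining case the growth is at most linear, and orders such as $R^{\log_3 2}$ occur.
3. For two rules with different matrices, the upper bound, the gap and the algorithm all fail (Theorem 4).

*Comparison with previous approaches.* Potential functions give sufficient conditions for a bound. The asymptotic classifications for probabilistic loops that we know concern counters updated by constants, so their matrix is the identity. We allow any matrix and any bounded noise, including discrete and degenerate noise. Section 6 gives details.

## 2 Definitions and Examples

### 2.1 Succinct MDPs and Their Growth

*Succinct MDPs.* A succinct MDP is a program
$$\textbf{while } \varphi x\ge d \textbf{ do } Q_1\,\square\cdots\square\,Q_k \textbf{ od}$$
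over $x\in\mathbb R^N$, where $\varphi$ is a nonzero linear form. Our proofs apply equally to a strict guard. The rule $Q_\ell$ performs $x:=A_\ell x+\xi$, where the *noise* $\xi$ is sampled afresh from a distribution that depends on $\ell$. We assume throughout that the noise is bounded. The MDP is *shared* if all $A_\ell$ equal one matrix $A$.

A scheduler chooses each rule as a function of the history, which includes the past samples. We write $X_n$ for the valuation after $n$ iterations and $T$ for the first $n$ at which the guard fails.

*Growth function.* For $R\ge1$, let $V(R)$ be the supremum of $\mathbb E_xT$ over all schedulers and all $x$ with maximum norm $|x|\le R$. The MDP is *proper* if $V(R)<\infty$ for all $R$.

In a proper MDP with bounded rewards, the SSP value is $O(V(R))$ on the ball of radius $R$. With unit rewards, $V(R)$ is the supremum of the sup-value on that ball. With one rule, Wald's identity makes the value equal to the mean reward times $\mathbb E_xT$. We therefore study $V$.

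### 2.2 Illustrative Examples

**Example 1 (Quadratic value).** Let $r$ be uniform on $\{-1,1\}$, and consider
$$\textbf{while } x+y\ge0\textbf{ do } y:=-y+r\textbf{ od}.$$
Start from $y=0$ and an integer $x\ge0$. Then $(-1)^ny_n$ is a simple random walk with the parity of $n$. The loop stops when this walk reaches an odd number above $x$ or an even number below $-x$. Hence $\mathbb ET=(x+1)(x+2)$.

**Example 2 (Exponential value).** Change Example 1 so that $\mathbb P(r=1)=2/3$, and add the rule $y:=-y-r$. The scheduler now chooses the direction of the walk's bias. Directing it towards $0$ keeps $|y|\le x$ for expected time $2^{\Omega(x)}$. Conversely, two consecutive successful guard tests force $|y|\le x+1$, and each step goes upward with probability at least $1/3$. Hence $V(R)=2^{\Theta(R)}$.

**Remark 1.** Bounded noise is needed for any general bound. With Gaussian $r$, the loop **while** $x\ge y$ **do** $y:=r$ **od** takes expected time $1/\mathbb P(r>x)$.

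## 3 Theoretical Results

*Notation.* In this section the MDP is shared. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the MDP unless stated otherwise. We continue runs after $T$, so that $X_n=AX_{n-1}+\xi_n$ for all $n\ge1$. Once $x$ is fixed, a scheduler is a function of the past samples alone. Thus the same noise sequence can be produced from any other initial valuation.

We first take the quotient by the invariant subspace $\{x:\varphi A^nx=0\text{ for all }n\}$. The map $x\mapsto(\varphi A^ix)_{i<N}$ is then injective, and each eigenvalue $\lambda$ has a single Jordan block, of size $m_\lambda$.

Let $x_\lambda$ be the component of $x$ in this block. For $\lambda\ne0$ we use the *coordinates*
$$x_{\lambda,j}=\varphi(A/\lambda-I)^jx_\lambda ,$$
which vanish for $j\ge m_\lambda$. They satisfy
$$X_{n,\lambda,j}=\lambda^n\sum_{l\ge0}\Big[\binom nl x_{\lambda,j+l}+\sum_{i=1}^n\lambda^{-i}\binom{n-i}l\xi_{i,\lambda,j+l}\Big].\tag{1}$$

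| Notation | Meaning |
|---|---|
| $\rho$, $m$ | the largest positive eigenvalue ($\rho=0$ if none), and $m_\rho$ |
| $q_\lambda$ | the least $j\ge0$ such that all coordinates $(\lambda,l)$ with $l\ge j$ are constant on the union of the noise supports |
| $\sigma$ | the largest modulus of a nonzero eigenvalue with $q_\lambda\ge1$ ($0$ if none) |
| $q$ | the largest $q_\lambda$ over $\lambda\neq\rho$ of modulus $\rho$ ($0$ if none) |
| $\delta$ | the drift $\mathbb E\,\xi_{1,m-1}$, for one rule and $\rho=1$ |
| $x^+$, $x^u$ | the sum of the $x_\lambda$ with $\lambda>0$, resp. $\lvert\lambda\rvert>1$ |
| $\pi(t)$ | $(1+t)^{m-1}$ |
| $e$ | the vector in the block of $\rho$ with $\varphi A^ne=\rho^n\pi(n)$ |

Translating the valuations changes $d$ and adds an arbitrary vector in the range of $A-I$ to the noise. So we may assume that the mean noise of $Q_1$ vanishes, except possibly in the coordinate $(1,m_1-1)$. Then $\xi_{\lambda,j}=0$ whenever $\lambda\ne1$ and $j\ge q_\lambda$. Both reductions change $R$ by at most a constant factor.

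### 3.1 Linear Upper Bounds

**Theorem 1.** *For a proper shared succinct MDP:*

- *$V(R)=O(1)$ if $\rho=0$, and $V(R)=O(\log R)$ if $0<\rho<1$;*
- *$V(R)=O(R)$ if $\rho>1$, or if $\rho=1$ and $q<m$.*

*In particular, $V(R)=O(R)$ if $A$ has no eigenvalue on the unit circle other than $1$.*

*Proof sketch.* While the loop runs, the positive eigenvalues control the whole valuation. This lets us compare a run from a large valuation with a run from a bounded one, to which properness applies. We need two lemmas.

**Lemma 1.** *There is an integer $L$ with the following property. If $h\ge0$ and $\varphi A^ix\ge-h$ for $0\le i\le L$, then:*

- *(a) all coordinates of $x$ are $O(h+|x^+|)$;*
- *(b) if $\rho>0$, then $x_{\rho,0}\ge-C(h+h')$, where $h'$ is the largest modulus of the other coordinates of $x^+$.*

*Proof.* The monic polynomial $\prod_{\lambda\notin[0,\infty)}(z-\lambda)^{m_\lambda}$ is positive on $[0,\infty)$. By Pólya's theorem, its product with a high power of $1+z$ is a polynomial $g$, of degree at least $N$, whose coefficients $g_i$ are all positive. Put $L=N+\deg g$. Then
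$$\sum_i g_i\,\varphi A^{N+i}x=\varphi A^Ng(A)x^+.$$
Each term on the left is at least $-g_ih$, so each is $O(h+|x^+|)$. By injectivity the same bound holds for $A^Nx$, which gives (a). The right side is at least $-g(1)h$, and the coefficient of $x_{\rho,0}$ in it is $\rho^Ng(\rho)>0$. This gives (b). ∎

Since the noise is bounded, the lemma applies to $X_n$ with $h=C$ whenever $T>n+L$. In particular,
$$T>n+L\ \Longrightarrow\ |X_{n,\lambda,j}|\le C(1+|X_n^+|)\quad\text{for all }\lambda\neq0\text{ and all }j.\tag{2}$$

For the second lemma let $\rho=1$. Choose a norm and constants $r,\theta>1$ such that $\|X_n^u\|>r$ implies $\|X_{n+1}^u\|\ge\theta\|X_n^u\|$. We say that the run has *escaped* when $\|X^u_n\|>r$.

Let $\Gamma_n=\Delta_1+\dots+\Delta_n$, where $\Delta_i=-2$ if the run has escaped at time $i-1$, and $\Delta_i=\xi_{i,1,m-1}$ otherwise. Before escape, summation by parts in (1) gives
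$$X_{n,1,0}=(A^nx)_{1,0}+\sum_{i=1}^n w_{n,i}\Gamma_i+O(\pi(n)),\tag{3}$$
with weights satisfying $w_{n,i}\ge0$, $\sum_iw_{n,i}\le\pi(n)$ and $\sum_i i\,w_{n,i}=\binom nm$.

**Lemma 2.** *Let $\rho=1$. If $\mathbb P(\Gamma_n>-cn)\le C\exp(-cn)$ for all $n$, all initial valuations and all schedulers, then $V(R)=O(R)$.*

*Proof.* Let $n_*$ be the first time from which $\Gamma_i\le-ci$ always holds. Then $\mathbb En_*\le C$, and $\Gamma_i\le-ci+Cn_*$ for all $i$. Put $n=\lceil K(R+n_*)\rceil$ for a large constant $K$.

If the run has escaped by time $n$, then $\|X_{2n}^u\|\ge\theta^n$ while $|X_{2n}^+|\le Cn^m$. So (2) gives $T\le2n+L$.

Otherwise (3) gives $X_{n,1,0}\le-c\binom nm+C(R+n_*)n^{m-1}$. The other coordinates of $X_n^+$ are $O(Rn^{m-1})$. So Lemma 1(b) gives $T\le n+L$. ∎

*Proof of Theorem 1.* Let $|x|\le R$ and fix a scheduler.

*Case 1: $\rho<1$.* Take $n=N+\lceil C\log R\rceil$, or $n=N$ if $\rho=0$. Both $X_n^+$ and the component of $X_n$ for the eigenvalue $0$ are bounded. By (2), $T>n+L$ forces $|X_n|\le C'$. Hence $\mathbb ET\le n+L+V(C')$.

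*Case 2: $\rho>1$.* Put $W=x^u+\sum_{i\ge1}A^{-i}\xi_i^u$. Then $W=x^u+O(1)$ and $X_t^u=A^tW+O(1)$. Call the coordinate $(\lambda,j)$ *fast* if $|\lambda|>\rho$, or if $|\lambda|=\rho$ and $j\ge m$. A superscript $f$ keeps the fast coordinates of a vector and sets everything else to zero.

Suppose $T>n+L$ with $n\ge N$. By (2), $A^tW=O(R\pi(n)\rho^t)$ for $t\le n$. So for $|\lambda|=\rho$, the polynomial $\sum_j\binom tjW_{\lambda,j}$ is $O(R\pi(n))$ on $\{0,\dots,n\}$. Interpolation at nodes spaced $\lfloor n/N\rfloor$ apart gives
$$W_{\lambda,j}=O(Rn^{m-1-j}).\tag{4}$$
For $|\lambda|>\rho$, going backwards from time $n$ gives $A^tW_\lambda=O(R\pi(n)\rho^t\vartheta^{n-t})$ for some $\vartheta<1$. If moreover $n\ge R$, these two estimates imply
$$W^f=O(1),\qquad \varphi A^tW^f=O(\rho^t\pi(t))\quad\text{for }t\le n/(2R).$$

Consequently, either $T\le R+N+L+1$ surely, or $x^f=O(1)$. In the second case, run the loop with the same noise from $x'=x^f+He$, where $H$ is a large constant. Denote its valuations by $X'_t$ and its termination time by $T'$. Then
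$$\varphi X_t'=H\rho^t\pi(t)+\varphi A^tW^f+O(\rho^t\pi(t)),\tag{5}$$
with an error independent of $H$. So for $n\ge R+N$, the event $T>n+L$ implies $T'>n/(2R)$. Therefore $T\le CR(1+T')$. Since $x'$ is bounded, $\mathbb ET'\le V(C')$.

*Case 3: $\rho=1$ and $q<m$.* Let $\nu$ be the first $n$ with $\Gamma_n\le-1$, and let $b\ge2$ bound all $|\Delta_i|$. We claim that $\mathbb E\nu\le C_0$, uniformly over all initial valuations and schedulers.

If $\|x^u\|>r$, then $\nu=1$. Otherwise, run the loop with the same noise from the bounded valuation $x^u+He$. Consider a time $n<\nu$ before escape. By (3), the block of $1$ contributes at least $(H-C)\pi(n)$ to $\varphi X_n'$. The other blocks contribute $O((1+n)^q)=O(\pi(n))$. So for large $H$, the time $T'$ is at least the minimum of $\nu$ and the escape time. Hence $\nu\le(1+b)T'+1$, and properness gives the claim.

The harmonic series diverges. So there is a constant $t_0$ such that, for each initial valuation and scheduler, some $t\in\{1,\dots,t_0\}$ has $t\,\mathbb P(\nu>t)\le1/(4b)$. For the least such $t$,
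$$\mathbb E\,\Gamma_{\nu\wedge t}\le-\tfrac34+\tfrac14=-\tfrac12.$$
Repeat this construction conditionally on the past. It divides time into blocks of length between $1$ and $t_0$, over each of which $\Gamma$ has conditional mean increment at most $-1/2$. By Azuma's inequality, the sum over the first $j$ blocks exceeds $-j/4$ with probability at most $\exp(-cj)$. Time $n$ lies in a block of index at least $n/t_0$, so a union bound gives the hypothesis of Lemma 2. ∎

### 3.2 Exact Bounds for One Rule

**Theorem 2.** *A succinct MDP with one rule behaves as in the following table. In rows 4–8 it is assumed that $\rho\ge\max(1,\sigma)$. In particular, if the MDP is proper, then $V(R)=O(R)$ or $V(R)=\Theta(R^2)$.*

| Row | Condition | Proper? | $V(R)$, if proper |
|---|---|---|---|
| 1 | $\rho=0$ | depends on the loop | $\Theta(1)$ |
| 2 | $0<\rho<1$ | depends on the loop | $\Theta(\log R)$ |
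| 3 | $1\le\rho<\sigma$ | yes | $\Theta(\log R)$ |
| 4 | $\rho>1,\ q>m$ | depends on the loop | $O(R)$ |
| 5 | $\rho=1,\ q>m$ | yes | $\Theta(R^{2/(2(q-m)+1)})$ |
| 6 | $\rho=1,\ q\le m,\ \delta<0$ | yes | $\Theta(R)$ |
| 7 | $\rho=1,\ q=m,\ \delta=0$ | iff $\mathbb E\tau<\infty$ | $\Theta(R^2)$ |
| 8 | otherwise | no | — |

*Here $\tau$ is the Brownian exit time defined in Section 3.3.*

*Proof.* Theorem 1 gives the upper bounds in rows 1, 2 and 4. The lower bound in row 1 is trivial. From $x=Re$ we have $\varphi X_n\ge R\rho^n-C^{n+1}$, which gives the lower bounds in rows 2 and 3.

*Upper bound in row 3.* Choose $\lambda$ with $|\lambda|=\sigma$ and $q_\lambda\ge1$, and put $\zeta_i=\xi_{i,\lambda,q_\lambda-1}$. These variables are not constant. So there are $\varepsilon>0$ and $p_0<1$ such that $\zeta_i$ lies in any given disc of radius $\varepsilon$ with probability at most $p_0$.

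By (1) and (2), the event $T>n+L$ confines $\sum_{i\le n}\lambda^{-i}\zeta_i$ to a deterministic disc of radius $CR\vartheta^n$, for some $\vartheta<1$. Fix a large integer $K$ and condition on all $\zeta_i$ with $K\nmid i$. Given also $\zeta_K,\dots,\zeta_{(j-1)K}$, where $jK\le n$, the event confines $\zeta_{jK}$ to a disc of radius
$$CR\vartheta^n\sigma^{jK}+C/(\sigma^K-1).$$
For $n\ge C'\log(2R)$ and $j\le cn$, this radius is at most $\varepsilon$. So $\mathbb P(T>n+L)\le p_0^{\lfloor cn\rfloor}$ for such $n$, and $\mathbb ET=O(\log R)$.

*Upper bound in row 5.* Let $\alpha=1/(q-m+\frac12)$ and write $n=uR^\alpha$ with $u\ge1$. Choose $\lambda$ on the unit circle with $q_\lambda=q$. By (2), the event $T>n+L$ implies
$$|X_{t,\lambda,0}|\le C(Rn^{m-1}+n^m)\le C'n^{q-1/2}u^{-1/2}\qquad(t\le n).$$

For large $t$, the contribution of the last $t$ samples to this coordinate has variance $v=\Theta(t^{2q-1})$. It is a sum of independent terms of size $O(t^{q-1})$. Its difference with an independent copy therefore has second moment $2v$ and fourth moment $O(v^2)$. By the Paley–Zygmund inequality, the contribution lies in any given disc of radius $\sqrt v/3$ with probability at most $1-c$.

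Apply this to consecutive blocks of length $\lceil C''nu^{-1/(2q-1)}\rceil$. We get $\mathbb P(T>n+L)\le C\exp(-cu^{1/(2q-1)})$. Summing over $n$ gives $\mathbb ET=O(R^\alpha)$.

*Upper bound in row 6.* Each $\Delta_i$ has conditional mean at most $\max(\delta,-2)<0$. Apply Azuma's inequality and Lemma 2.

*Lower bounds in rows 5–7.* Let $\mu_t$ be the maximum of $|\sum_{i\le n}\lambda^{-i}(\xi_i-\mathbb E\xi)_{\lambda,j}|$ over $n\le t$, $|\lambda|=1$ and all $j$. Whenever $\rho=1\ge\sigma$, summation by parts in (1) gives, from $x=Re$,
$$\varphi X_t=R\pi(t)+\delta\binom tm+O\big((1+t)^{\max(q,m)-1}(1+\mu_t)\big).\tag{6}$$
In row 6, the bound $\mu_t\le Ct$ gives $T\ge cR$ for large $R$. In rows 5 and 7, Kolmogorov's inequality gives $\mu_n\le C\sqrt n$ with probability at least $1/2$. On that event, $\varphi X_t\ge(R-Cn^{q-m+1/2})\pi(t)$ for all $t\le n$. This yields the stated lower bounds.

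*Row 8.* There are three subcases.

- If $\rho>1$ and $q\le m$, the fast coordinates receive no noise. By (5) with $W^f=0$, the run from $He$ never stops.
- If $\rho=1$, $q\le m$ and $\delta>0$, we use that $\mu_t=o(t)$ almost surely. By (6), for large $R$ the run from $Re$ is infinite with positive probability.
- If $\rho=1$, $q<m$ and $\delta=0$, the run from $He$ never escapes. As in Case 3 above, $T\ge\nu$. Since $\Gamma$ is a centred random walk, Wald's identity forces $\mathbb E\nu=\infty$.

The remaining claims of row 7 are Propositions 1 and 2 below. ∎

### 3.3 The Quadratic Case

We now assume one rule, $\rho=1\ge\sigma$, $q=m$ and $\delta=0$. The noise is then centred.

*Proof sketch.* After rescaling, the loop runs for as long as an integrated Brownian motion stays in a convex cone. If the exit time has finite mean, a renormalisation argument gives the quadratic bound. If it has infinite mean, we show that the loop does too. This second step must lose only a constant factor in the survival probability, because that probability can decay like $1/t$ (see Example 3).

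*The limiting process.* Let $U$ be the set of eigenvalues of modulus $1$, and let $Y=\{y\in\mathbb C^U:y_{\bar\lambda}=\overline{y_\lambda}\}$. We identify a real number with the vector of $Y$ that has this value in coordinate $1$ and is zero elsewhere. Define
$$S_\lambda(t)=\sum_{1\le i\le t}\lambda^{-i}\xi_{i,\lambda,m-1},\qquad Jf(t)=\int_0^t\frac{(t-u)^{m-2}}{(m-2)!}f(u)\,du,$$
with $Jf=f$ if $m=1$. By (1), uniformly in $x$ and in the samples,
$$\varphi X_n=\varphi A^nx+\sum_{\lambda\in U}\lambda^nJS_\lambda(n)+O(\pi(n)).\tag{7}$$

Put $v_\lambda=\mathbb E|\xi_{\lambda,m-1}|^2$. Let $B$ be the centred Brownian motion in $Y$ with
$$\mathbb E\,B_\lambda(t)\overline{B_{\lambda'}(t)}=t\,v_\lambda\mathbf 1_{\lambda=\lambda'}.$$
Sums of consecutive powers of $\lambda'/\lambda\ne1$ are bounded. So over any time interval, the increments of $S$ and $B$ have covariances that differ by $O(1)$. By the functional central limit theorem, $S^{(s)}(t):=S(st)/\sqrt s$ converges in law to $B$, for the topology of uniform convergence on compact intervals.

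*The cone.* Let $G$ be the closure of $\{(\lambda^n)_{\lambda\in U}:n\ge0\}$. This compact group acts on $Y$ by coordinatewise multiplication. It fixes $B_1$ and preserves the law of the other coordinates of $B$, which are independent of $B_1$. Define
$$\Psi(y)=\min_{g\in G}\sum_\lambda g_\lambda y_\lambda .$$
The function $\Psi$ is concave, positively homogeneous, Lipschitz and $G$-invariant. It satisfies $\Psi(a+y)=a+\Psi(y)$ for real $a$, and $\Psi(Jf)\ge J(\Psi\circ f)$.

The characters $g\mapsto g_\lambda$ are distinct, and those with $\lambda\ne1$ have Haar mean zero. Hence $\Psi(y)\le-c|y|$ whenever $y_1=0$. Finally, set
$$\tau=\inf\{t:\pi(t)+\Psi(JB(t))<0\},\qquad \Omega_t=\{\tau\ge t\},\qquad p(t)=\mathbb P(\Omega_t).$$

**Proposition 1.** *If $\mathbb E\tau<\infty$, then $V(R)=O(R^2)$.*

*Proof.* For an integer $s\ge1$, say that $x$ has *size at most $s$* if
$$|x_{1,j}|\le s^{m-j-1/2}\ \ (j<m),\qquad |x_{\lambda,j}|\le s^{1/2}\ \ (0<\lambda<1).$$
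Valuations of norm at most $R$ have size $O(R^2)$.

Let $M\ge1$ be an integer and put $n_1=(M+1)s$. If $x$ has size at most $s$, then (1) and summation by parts show that $X_{n_1}$ has size at most
$$s'=\Big\lceil C_1\big(Ms+\max_{t\le n_1}S_1(t)^2\big)\Big\rceil,$$
where $C_1\ge1$ does not depend on $M$.

Put $w=C_1(M+\max_{t\le M+1}B_1(t)^2)$. On $\Omega_M$ we have $w\le C_1(\tau+\max_{t\le\tau+1}B_1(t)^2)$, and this bound is integrable by Doob's inequality. By dominated convergence we can fix $M$ with $\mathbb E[w;\Omega_M]<1/2$.

We claim that, for some $s_0$,
$$\mathbb E_x[s';\,T>n_1]\le s/2\quad\text{whenever }s\ge s_0\text{ and }x\text{ has size at most }s.\tag{8}$$
This suffices. Let $\kappa_n\le n$ be the supremum of $\mathbb E_x[T\wedge n]/s$ over such pairs $(s,x)$. The Markov property and (8) give $\kappa_n\le M+1+\kappa_n/2$. Hence $\mathbb E_xT\le2(M+1)s$.

Suppose that (8) fails along a sequence of pairs $(s,x)$ with $s\to\infty$. Constants may now depend on this sequence.

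*Step 1: a limit of the initial valuations.* The variables $s'/s$ are bounded in $L^2$, so $\mathbb P_x(T>n_1)$ stays bounded away from zero. By (7) and the tightness of $S^{(s)}$, it follows that $\varphi A^nx\ge-Cs^{m-1/2}$ for all $n\le n_1$. By Lemma 1(a), all coordinates of $A^nx$ are then $O(s^{m-1/2})$ for $n\le n_1-L$.

Use this bound at time $0$ for $|\lambda|<1$ and at time $n_1-L$ for $|\lambda|>1$. It shows that these blocks contribute $o(1)$ to $\varphi A^nx$ for $\sqrt s\le n\le Ms$.

For $\lambda\in U$, the polynomials $t\mapsto s^{1/2-m}\sum_j\binom{st}jx_{\lambda,j}$ are uniformly bounded on the grid of mesh $1/s$ in $[0,M]$. Along a subsequence they converge to polynomials $b_\lambda$. The bound on the size of $x$ gives $b_1\le\pi$ on $[0,M]$.

*Step 2: a limit of the survival event.* By (7), the event $T>n_1$ implies
$$\sum_{\lambda\in U}\lambda^n\big(b+JS^{(s)}\big)_\lambda(n/s)\ge-o(1)\qquad(\sqrt s\le n\le Ms),$$
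with a deterministic error term. Both this condition and $s'$ are functions of $S^{(s)}$. By Skorokhod's representation theorem we may assume that $S^{(s)}\to B$ almost surely, uniformly on $[0,M+1]$.

For every $\varepsilon>0$, all sufficiently long strings of consecutive powers $(\lambda^n)_{\lambda\in U}$ are $\varepsilon$-dense in $G$. So if the displayed condition holds infinitely often, then $\Psi(b+JB)\ge0$ on $[0,M]$. Put $b'=b-b_1$. Uniform integrability gives
$$\tfrac12\le\mathbb E\big[w;\ \pi+\Psi(b'+JB)\ge0\text{ on }[0,M]\big].\tag{9}$$

*Step 3: removing the initial oscillation.* Condition on $B_1$, which determines $w$, and let $\psi(b')$ be the conditional probability of the event in (9). Gaussian measures are log-concave and $\Psi$ is concave, so $\psi$ is log-concave. It is also $G$-invariant.

The orbit $Gb'$ is a compact subset of a finite-dimensional space and has Haar mean zero. So $0$ is a finite convex combination of its points, and $\psi(b')\le\psi(0)$. The right side of (9) is therefore at most $\mathbb E[w;\Omega_M]<1/2$, a contradiction. ∎

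For the converse, we first show that conditioning on survival cannot make a very unlikely early event likely. Let $(\mathcal F_a)$ be any filtration for which $B$ is a Brownian motion, and put $B_a^*=\max_{t\le a}|B(t)|$.

**Lemma 3.** *If $v_1>0$, there are $C,\kappa$ such that for all $a,t\ge1$ and all $F\in\mathcal F_a$,*
$$\mathbb P(F\cap\Omega_t)\le Ca^\kappa\,\mathbb P(F)^{1/2}\,p(t).$$

*Proof.* Put $\pi_s(u)=s^{1/2}(s+u)^{m-1}$. Brownian scaling gives
$$\mathbb P\big(\pi_s+\Psi(JB)\ge0\text{ on }[0,t]\big)=p(t/s).$$
With $\tilde B(u)=B(a+u)-B(a)$, we also have
$$JB(a+u)=J[B(\cdot\wedge a)](a+u)+J\tilde B(u).\tag{10}$$

Since $v_1>0$, there is positive probability that $\Psi(B(u))\ge2^mm!\,u-1$ for all $u\le1$. On this event $\Omega_1$ holds, and for all $u\ge0$,
$$\pi(1+u)+\Psi\big(J[B(\cdot\wedge1)](1+u)\big)\ge2^m\big((1+u)^m-u^m\big)\ge\pi_2(u).$$
So $p(1)>0$. By (10) and the superadditivity of $\Psi$, we also get $p(2t)\ge p(1+2t)\ge c\,p(t)$. Iterating, $p(t/s)\le Cs^\kappa p(t)$ for all $s\ge1$.

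Now put $s=1+a+(1+CB_a^*)^2$. By (10) and the Lipschitz property, $\Omega_t$ implies $\pi_s+\Psi(J\tilde B)\ge0$ on $[0,t-a]$. So if $t\ge2a$, then $\mathbb P(\Omega_t\mid\mathcal F_a)\le p(t/2s)$. If $t<2a$, then $p(t/2s)\ge p(1)>0$. In both cases
$$\mathbb P(\Omega_t\mid\mathcal F_a)\le Cs^\kappa p(t).$$
Since $\mathbb Es^{2\kappa}\le Ca^{2\kappa}$, the Cauchy–Schwarz inequality finishes the proof. ∎

We also use the following result, in the coupling form given by Strassen's theorem.

**Theorem (Zaitsev [1987]).** *Consider a sum of independent centred random vectors in $\mathbb R^D$, each of norm at most $b$. For every $z>0$, it can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $z$ with probability at most $C\exp(-z/(Cb))$. The constant $C$ depends only on $D$.*

**Proposition 2.** *If $\mathbb E\tau=\infty$, then $\mathbb E_{He}T=\infty$ for all large $H$.*

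*Proof.* *Step 1: $v_1>0$.* Suppose that $v_1=0$. Then $\Omega_{3t}$ forces $|JB|\le C\pi$ on $[0,3t]$. As $q=m$, some $\lambda\ne1$ has $v_\lambda>0$. The vector
$$t^{1/2-m}\big(\operatorname{Re}JB_\lambda(jt)\big)_{j=1,2,3}$$
has a bounded density that does not depend on $t$, and on $\Omega_{3t}$ it has norm $O(t^{-1/2})$. So $p(3t)=O(t^{-3/2})$, contradicting $\mathbb E\tau=\infty$.

*Step 2: adding a drift.* Put $f(t)=(1+t)^{0.45}-1$ and $\beta=B+f$. Since $f'\in L^2$, the Cameron–Martin theorem shows that, under the measure $\mathbb Q$ with density
$$Z=\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\frac1{v_1}\int_0^\infty f'\,dB_1-\frac1{2v_1}\int_0^\infty f'^2\,dt\Big),$$
the process $\beta$ is a centred Brownian motion with the covariance of $B$. As $1/Z\in L^2(\mathbb Q)$, every event $F$ satisfies $\mathbb P(F)\le C\,\mathbb Q(F)^{1/2}$.

*Step 3: coupling.* Divide time into the blocks $((i-1)^4,i^4]$. We construct the noise in block $i$ from the increment of $\beta$ over that block and an independent uniform variable $\omega_i$. We can do so in such a way that, under $\mathbb Q$, the noise has the correct law and the block increments of $S$ and $\beta$ differ by more than $\sqrt i$ with probability at most $C\exp(-c\sqrt i)$. This follows from Zaitsev's theorem, because Gaussian vectors whose covariances differ by $O(1)$ can be coupled to differ by a Gaussian vector of bounded variance. We include all $\omega_i$ in $\mathcal F_0$.

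Let $F_i\in\mathcal F_{i^4}$ be the event that at least one of the following fails:

- the increments of $S$ and $\beta$ over block $i$ differ by at most $\sqrt i$;
- both $S$ and $\beta$ oscillate by at most $i^{1.6}$ on $[(i-1)^4,i^4]$;
- $|\beta|\le i^{2.1}$ on $[0,i^4]$.

Block $i$ has length at most $4i^3$. So Hoeffding's maximal inequality and its Gaussian analogue give $\mathbb Q(F_i)\le C\exp(-ci^{0.2})$. By Step 2, a bound of the same form holds for $\mathbb P(F_i)$.

By Lemma 3 we can choose $i_0$, and then $K$, so that the event
$$F_*=\{B^*_{i_0^4}\le K\}\setminus\bigcup_{i\ge i_0}F_i$$
satisfies $\mathbb P(F_*\cap\Omega_t)\ge p(t)/2$ for all $t\ge1$.

*Step 4: survival.* On $F_*$ we have, for all $u\ge0$,
$$|S(u)-\beta(u)|\le C(1+u)^{0.4},\qquad |B(u)|\le C(1+u)^{0.525}.$$
By the second bound, $\int f'dB_1=-\int f''B_1\,du$ is bounded, so $Z\ge c$ on $F_*$. By the first bound,
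$$\Psi(S-B)(u)\ge f(u)-C(1+u)^{0.4}\ge-C'.$$
So on $F_*\cap\Omega_t$ we have $\Psi(JS)\ge\Psi(JB)-C'\pi\ge-(C'+1)\pi$ on $[0,t]$. By (7), the run from $He$ then has $T>t$, provided that $H$ exceeds a constant independent of $t$. Hence $\mathbb Q(T>t)\ge c\,p(t)$ for all $t\ge1$. Integrating over $t$ proves the proposition. ∎

## 4 Computational Results

### 4.1 One Rule

**Theorem 3.** *Consider a succinct MDP with one rule, for which $A$, $\varphi$ and the mean and covariance of the noise are given as rationals. Its row in Theorem 2, and the exponent in row 5, can be computed in polynomial time. In particular, for proper MDPs with one rule, one can decide in polynomial time whether $V(R)=O(R)$ or $V(R)=\Theta(R^2)$.*

*Proof.* The quotient in Section 3 is computed by linear algebra. The numbers $m_\lambda$ are the root multiplicities of its characteristic polynomial $\chi$. The numbers $q_\lambda$ are the root multiplicities of the minimal polynomial of $A$ on the smallest invariant subspace containing the range of the noise covariance.

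Each $|\lambda|^2$ is an eigenvalue of $A\otimes A$. So standard root isolation and separation bounds allow all comparisons of moduli in polynomial time. Finally, if $\rho=1$ and $\chi=(z-1)^m\chi_1$, then
$$\chi_1(1)\,\delta=\varphi(A-I)^{m-1}\chi_1(A)\,\mathbb E\xi.\qquad∎$$

### 4.2 Two Rules

**Theorem 4.** *Among proper succinct MDPs with two rules, rational coefficients and no randomness:*

- *(a) for every computable $f:\mathbb N\to\mathbb N$, there is one with $V(R)\ge f(R)$ for all large integers $R$;*
- *(b) there is one with $V(R)=\Theta(R\log R)$;*
- *(c) it is undecidable whether $V(R)=\Theta(R)$ or $V(R)=\Theta(R^2)$, even when one of the two is promised.*

We first show that two unguarded rules can simulate any *guarded system*. By this we mean a finite set of commands over $z\in\mathbb R^D$, where command $j$ is enabled when $g_{j,1}(z),\dots,g_{j,h}(z)\ge0$ and performs $z:=F_j(z)$. All the maps are affine. Let $\Lambda(R)$ be the supremum of the lengths of runs from $|z|\le R$.

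**Lemma 4.** *From a guarded system one can construct a succinct MDP with two rules and no randomness such that $\Lambda(R)\le V(R)\le C(1+\Lambda(CR))$.*

*Proof.* Assume $h\ge1$ and number the commands $h,\dots,K$. For $0\le j<h$ put $F_j=0$ and $g_{j,i}=-1$. For an affine map $g$, let $\hat g(z,t)=g(z)+(t-1)g(0)$, which is linear.

The MDP has *slots* $(z^j,t^j)$ for $0\le j\le K$ and registers $y_1,\dots,y_h$. Its guard is $y_1+\sum_jt^j\ge1$. Its two rules are the following.

- *Shift.* Move each slot $j<K$ to slot $j+1$, and set slot $0$ to zero. Set $y_i:=y_{i+1}$ for $i<h$, and $y_h:=0$.
- *Fire.* Set $y_i:=\sum_j\hat g_{j,i}(z^j,t^j)$ for each $i$. Then set slot $0$ to $(\sum_j\hat F_j(z^j,t^j),1)$, and all other slots to zero.

From any valuation, $K+1$ consecutive shifts erase all variables and stop the loop. After the first firing, one slot holds some $(z,1)$ with $|z|\le CR$ and the others are zero. From then on, $j$ shifts followed by a firing execute command $j$. If $j<h$, the loop stops at once.

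The $h$ inequalities of a fired command are tested in turn by the guard during the following shifts. So the firings other than the first and the last two form a run of the guarded system, which gives the upper bound. Conversely, every run from $z$ can be simulated by starting with $(z,1)$ in slot $0$ and zeros elsewhere. ∎

*Proof of Theorem 4.* By Lemma 4 it suffices to construct guarded systems.

For (b), take the commands "if $u\ge1$, set $u:=u/2$" and "if $v\ge1$, set $v:=v-1$ and $u:=w$". Then $\Lambda(R)=\Theta(R\log R)$.

For (a) and (c), encode a counter machine by commands that test the program counter and use the counter tests "$=0$" and "$\ge1$". Each of these commands also requires that a clock satisfies $u\ge1$, and decrements it. We add *restart* commands, which require a non-halting program counter and $u\le0$.

For (a), take a machine that halts on every input $n$, after at least $f(n)$ steps. Let $a$ be a variable that never changes. A restart also requires $a\ge0$. It sets $w:=w+1$ and $u:=w$, and initialises the machine with input $a$.

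After a restart, the run follows the computation on $\lfloor a\rfloor$, or gets stuck earlier on a fractional counter. Once $w$ exceeds the length of this computation, no further restart is possible. Each round is bounded by its clock, so $\Lambda(R)<\infty$. The run from $a=R$ and $u=w=0$ eventually performs the whole computation, so $\Lambda(R)\ge f(R)$.

For (c), take an arbitrary machine. A restart also requires $v\ge1$. It sets $v:=v-1$ and $u:=w$, and initialises the machine with zero counters. There are $O(R)$ rounds, each of length $O(R)$. If the machine does not halt from zero counters, then $\Lambda(R)=\Theta(R^2)$. If it halts, every round after the first has bounded length, and $w=0$ permits $\lfloor R\rfloor$ restarts. So $\Lambda(R)=\Theta(R)$. ∎

## 5 Case Studies

**Example 3 (The boundary of properness).** Add to the rule of Example 1 the assignment $x:=x+ar'$, where $a>0$ and $r'$ is an independent fair sign. The MDP is in row 7, with $\Psi(y)=y_1-|y_{-1}|$. After rescaling, $\tau$ is the exit time of planar Brownian motion from a wedge of angle $2\arctan a$. Such an exit time has finite mean exactly when the angle is less than $\pi/2$ [Spitzer, 1958]. So $V(R)=\Theta(R^2)$ for $a<1$. For $a\ge1$, the expected time is infinite from some valuation.

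**Example 4 (Irrational exponents).** Let $0<\gamma<1/2$. Let $r_1$ be uniform on $[-1,1]$, and let $r_2\in\{0,1\}$ be independent of it with $\mathbb P(r_2=0)=3^{-\gamma}$. The following MDP is in row 4.

```
while u + y0 >= 0 do
    u  := 3*u;
    y0 := -3*y0 - 3*y1;
    y1 := -3*y1 - 3*y2 + r1;
    y2 := -3*y2 + r2
od
```

We show that $V(R)=\Theta(R^{1-\gamma})$. The coordinates for $\lambda=-3$ are $y_0,y_1,y_2$. Write $W_0,W_1,W_2$ for the corresponding coordinates of the vector $W$ in the proof of Theorem 1. Estimate (4) uses neither properness nor the translation of the noise. So for $n\ge N$, the event $T>n+L$ implies $W_1=O(R/n)$ and $W_2=O(R/n^2)$.

We have $W_2=y_2+\sum_i(-3)^{-i}r_{2,i}$. Two digit sequences that first differ at position $i$ give sums at least $3^{-i}/2$ apart. As $3^{-\gamma}>1/2$, it follows that $W_2$ lies in an interval of length $\varepsilon$ with probability $O(\varepsilon^\gamma)$.

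The variable $W_1$ contains the summand $-r_{1,1}/3$, which has a bounded density and is independent of $W_2$ and of the other summands. Hence
$$\mathbb P(T>n+L)\le C\min(1,R/n)\,\min(1,R/n^2)^\gamma .$$
Summing over $n$ gives $V(R)=O(R^{1-\gamma})$.

Conversely, start from $u=R$ and $y_0=y_1=y_2=0$. The guard expression at time $t$ is
$$3^t\Big(R+(-1)^t\big(W_0+tW_1+\tbinom t2W_2\big)\Big)+O(1),$$
and all $W_j$ are bounded. With probability at least $(3R)^{-\gamma}$, the first $\lceil\log_3R\rceil$ samples of $r_2$ vanish. Then $|W_2|\le1/R$, and so $T\ge cR$ for large $R$. This gives the lower bound.

Thus every exponent in $(1/2,1)$ occurs. The rational probability $\mathbb P(r_2=0)=2/3$ gives $V(R)=\Theta(R^{\log_32})$.

## 6 Related Works

*Potential functions and counter models.* Chatterjee et al. [2018] compute linear bounds for succinct MDPs, and Wang et al. [2019] extend the method to polynomial bounds and more general programs. These methods do not determine which growth rates are possible. Giesl, Giesl and Hark [2019] obtain exact expected runtimes for one rule with the identity matrix. Brázdil et al. [2019] prove that strongly connected probabilistic vector addition systems with states have expected termination time $O(n)$ or $\Omega(n^2)$, where the latter may be infinite. Theorem 2 concerns a different model, with an arbitrary matrix, and includes a matching quadratic upper bound.

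*Linear loops.* The role of positive eigenvalues in termination goes back to Tiwari [2004]. Frohn et al. [2026] decide constant runtime for deterministic loops with real eigenvalues. Meyer and Giesl [2025] decide finiteness of the expected runtime for a random choice between two commuting diagonalisable matrices. The restart device in Theorem 4 is adapted from the mortality proof of Blondel et al. [2001].

*Comparison with Dembo, Ding and Yan [2019].* Their study of persistence for autoregressive processes is the closest work in probability. Our spectral case distinction parallels theirs. The use of polynomial multiples with nonnegative coefficients, and the connection with Brownian motion in a cone, both appear in their paper. The differences are as follows.

- *Problem.* They consider Gaussian noise, zero initial conditions and no scheduler. We consider arbitrary bounded noise and the dependence on the initial valuation.
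- *Results.* In their regime closest to row 7, they bound the survival probability between two powers of time, and identify the exponent for three simple roots on the unit circle. An exponent alone does not decide finiteness of the mean in the critical case. Propositions 1 and 2 give a criterion for all multiplicities, including that case.
- *Techniques.* Brownian coupling is an established tool for exit problems [Denisov and Wachtel, 2015], and Aurzada and Dereich [2013] combine it with Cameron–Martin shifts. Here Lemma 3 limits the loss to a constant factor. The symmetrisation in Proposition 1 is the group form of Anderson's inequality [Mudholkar, 1966].

## 7 Conclusion

The absence of nesting does not keep the value of a succinct MDP linear. With a shared matrix, the only obstruction is oscillation on the unit circle. With one rule, super-linear growth is exactly quadratic. With two arbitrary rules, no computable function bounds the possible growth rates.

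Several questions remain open. We have not classified shared MDPs with several rules when $\rho=1$ and $q\ge m$, where Example 2 shows exponential growth. We have not determined the exact order throughout row 4. Finally, we give no algorithm for deciding properness in rows 1, 2, 4 and 7.

## References

- F. Aurzada, S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
- V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou, J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.* 255, 2001.
- T. Brázdil, K. Chatterjee, A. Kučera, P. Novotný, D. Velan. Deciding fast termination for probabilistic VASS with nondeterminism. *ATVA*, 2019. arXiv:1907.11010.
- K. Chatterjee, H. Fu, A. K. Goharshady, N. Okati. Computational approaches for stochastic shortest path on succinct MDPs. *IJCAI*, 2018.
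- A. Dembo, J. Ding, J. Yan. Persistence versus stability for auto-regressive processes. arXiv:1906.00473, 2019.
- D. Denisov, V. Wachtel. Random walks in cones. *Ann. Probab.* 43, 2015.
- F. Frohn, J. Giesl, P. Giesl, N. Lommen. On deciding constant runtime of linear loops. arXiv:2601.08492, 2026.
- J. Giesl, P. Giesl, M. Hark. Computing expected runtimes for constant probability programs. *CADE*, 2019.
- É. Meyer, J. Giesl. Deciding termination of simple randomized loops. arXiv:2506.18541, 2025.
- G. S. Mudholkar. The integral of an invariant unimodal function over an invariant convex set: an inequality and applications. *Proc. Amer. Math. Soc.* 17, 1966.
- F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87, 1958.
- A. Tiwari. Termination of linear programs. *CAV*, 2004.
- P. Wang, H. Fu, A. K. Goharshady, K. Chatterjee, X. Qin, W. Shi. Cost analysis of nondeterministic probabilistic programs. *PLDI*, 2019.
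- A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74, 1987.
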